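# The optimal rate of the oracle property in B spline variable selection for single index models

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast an estimator of the best single index approximation to a regression function can approach its oracle normal law. The observations are independent and the dimension is fixed. The design density is bounded away from zero on a ball, the best index is unique and nondegenerate, and the density and the regression function have Hölder smoothness $r>2$. The errors are subexponential with a Lipschitz conditional variance, and the nonzero coefficients are not too small. We use a leverage-corrected B spline criterion, with knots depending on $r$ and a suitably tuned SCAD or hard thresholding penalty. For every global minimizer, all linear contrasts are within Kolmogorov distance $O(n^{-1/2}+n^{-(4r-5)/(4r+4)})$ of their oracle limits. No estimator has a better rate uniformly over this class, even if it knows the relevant covariates. For $r>2$, the rate $n^{-1/2}$ is therefore attainable exactly when $r\ge 7/2$.

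**Keywords** Single index model · SCAD · Oracle property · Berry–Esseen bound · Minimax rate

**Mathematics Subject Classification** Primary 62G08 · Secondary 62G20, 62E17

## 1 Introduction

A single index model describes a regression through one linear combination of the covariates. Root-$n$ estimators of this combination were developed by Powell et al. (1989), Ichimura (1993) and Härdle et al. (1993), among others. Wang and Yang (2009) dropped the assumption that the model is correct. They started from

$$Y=m(X)+\sigma(X)\varepsilon,\qquad E(\varepsilon|X)=0,\quad E(\varepsilon^2|X)=1,\tag{1}$$

with $X\in\mathbb R^p$, and used splines to estimate the unit vector $\beta_0$ minimizing

$$E[Y-E(Y|X'\beta)]^2.\tag{2}$$

Li et al. (2017) combined that method with the nonconcave penalties of Fan and Li (2001). For fixed $p$, and with four derivatives of $m$ and of the design density, their Theorem 2 shows that a local minimizer has the oracle property. It finds the zero coefficients with probability tending to one, and its other coordinates are asymptotically normal. Oracle results for kernel estimators are due to Liang et al. (2010) and Peng and Huang (2011). Growing dimension was treated by Wang and Wang (2015), Radchenko (2015), Cheng et al. (2017) and Cui et al. (2024).

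An oracle limit theorem does not say how accurate the normal approximation is. For linear regression, Chatterjee and Lahiri (2013) showed that the error for the adaptive Lasso can be much larger than $n^{-1/2}$. For single index models, Robinson (1995), Nishiyama and Robinson (2000) and Cattaneo et al. (2024) obtained Berry–Esseen bounds and Edgeworth expansions for averaged derivatives. They need smoothness that grows with $p$, and under misspecification an averaged derivative need not be proportional to $\beta_0$. Xia et al. (2011) studied second-order properties of a kernel index estimator. Andresen (2014) gave a finite sample expansion of a sieve estimator, with an error bound that grows with the sieve dimension. Second-order lower bounds for semiparametric *risks* are known in other models (Dalalyan et al. 2006). We know of no earlier determination of the best possible rate of normal approximation for the minimizer of (2).

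In this paper we show that, for independent data and smoothness $r>2$, under conditions (C1)–(C3) below, this rate is

$$\rho_n=\max\{n^{-1/2},\ n^{-(4r-5)/(4r+4)}\}.\tag{3}$$

It is attained, with no logarithmic loss, by every global minimizer of a modified penalized B spline criterion. The matching lower bound applies to all estimators. With the four derivatives assumed by Li et al. (2017), the rate is $n^{-1/2}$ for every fixed $p$. The rate theorem asks more of the errors than they do. The qualitative oracle property of our estimator needs only their third moment condition.

Section 2 gives the estimator and the main results. Section 3 applies them to a large number of irrelevant covariates, and Sect. 4 concludes. All proofs are in the Appendix.

## 2 Method

### 2.1 Penalized B spline estimation

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent copies of $Z=(X,Y)$ from (1), with law $P$. Fix $p\ge2$, and let $X$ lie in the unit ball $\mathbb B$. As in Li et al. (2017), the last coefficient is positive and is not penalized. For a fixed $c_0\in(0,1)$ put

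$$T=\{\tau\in\mathbb R^{p-1}:\|\tau\|\le c_0\},\qquad \beta(\tau)=\big(\tau',\sqrt{1-\|\tau\|^2}\big)'.$$

Write $g_\tau(v)=E(Y|X'\beta(\tau)=v)$, and let $R(\tau)$ be the risk (2). Let $\tau_0$ be its minimizer on $T$, let $S$ be the support of $\tau_0$, and put $\beta_0=\beta(\tau_0)$. Define

$$\psi(Z)=\nabla_\tau\{Y-g_\tau(X'\beta(\tau))\}^2\big|_{\tau=\tau_0}.$$

Let $V$ and $A$ be the $S\times S$ blocks of $\nabla^2R(\tau_0)$ and $\mathrm{Cov}(\psi)$. The oracle covariance is $\Sigma=V^{-1}AV^{-1}$.

For constants $r>2$ and $L\ge2$ we use the following conditions.

- **(C1)** $X$ has a density $f\ge1/L$ with respect to the uniform law $\nu$ on $\mathbb B$. The Hölder $C^r(\mathbb B)$ norms of $f$ and $m$ are at most $L$.
- **(C2)** $\|\tau_0\|\le c_0-1/L$, and $R(\tau)-R(\tau_0)\ge\|\tau-\tau_0\|^2/L$ on $T$.
- **(C3)** $\sigma^2$ is $L$-Lipschitz, $E(e^{|Y|/L}|X)\le L$, and the eigenvalues of $\mathrm{Cov}(\psi)$ are at least $1/L$.

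For integer $r$, membership of $C^r$ means that the derivatives of order $r-1$ are Lipschitz. Let $\mathcal P$ be the class of laws satisfying (C1)–(C3). The function $m$ need not be a single index function. Assumptions A1–A3 of Wang and Yang (2009), with an interior minimizer, imply (C1) and (C2) for $r=4$ and some $L$.

We now define the estimator. Put

$$\bar r=\min(r,7/2),\qquad h=n^{-3/(4\bar r+4)},\qquad N=\lceil1/h\rceil,\qquad \gamma=\frac{2\bar r-1}{2\bar r-1+p}.$$

The knots in $[-1,1]$ are $\cos t_j$, where

$$t_j=\frac\pi2\Big(\frac jN\Big)^\gamma,\qquad t_{2N-j}=\pi-t_j,\qquad 0\le j\le N.\tag{4}$$

This grading compensates for the vanishing density of $X'\beta$ at $\pm1$. Let $B_k$, $k\le 2N+5$, be the B splines of order six on these knots, with the end knots repeated six times. They are nonnegative, belong to $C^4[-1,1]$, and sum to one.

For each $\tau$ and $k$, regress $Y_i$ on a cubic polynomial in $v_i=X_i'\beta(\tau)$, with weights $B_k(v_i)$. Let $e_{ik}$ be the residuals and $H_{ik}$ the diagonal entries of the hat matrix, using a generalized inverse if necessary. Set

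$$\hat R(\tau)=\frac1n\sum_k\sum_{i=1}^nB_k(v_i)(1+H_{ik})e_{ik}^2,\tag{5}$$

$$Q(\tau)=\hat R(\tau)+\sum_{j=1}^{p-1}p_\lambda(|\tau_j|).\tag{6}$$

Summing local residual squares follows the idea of Xia et al. (2002). The factor $1+H_{ik}$ is a correction in the spirit of Mallows (1973). It removes the diagonal of the leading quadratic term.

The penalty is lower semicontinuous and satisfies

$$p_\lambda(0)=0,\qquad \lambda\min(t,\lambda)/L\le p_\lambda(t)\le L\lambda^2,\qquad p_\lambda\text{ is constant on }[L\lambda,\infty).\tag{7}$$

SCAD and hard thresholding satisfy (7) when $L$ is large enough. Let $\hat\tau$ be any measurable global minimizer of $Q$ on $T$, with an arbitrary value if none exists. Let $\hat S$ be its support.

**Theorem 1** *Let $P$ be fixed and satisfy (C1), (C2) and $E(|Y|^3|X)\le L$. If $\lambda\to0$ and $\sqrt n\lambda\to\infty$, then $P(\hat S=S)\to1$ and $\sqrt n(\hat\tau_S-\tau_{0S})\to N(0,\Sigma)$ in distribution.*

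When $S\neq\emptyset$, we measure the accuracy of this limit for an estimator $\tilde\tau$ by

$$\Delta_n(\tilde\tau,P)=\sup_{a\ne0}\ \sup_{x\in\mathbb R}\left|P\left\{\frac{\sqrt n\,a'(\tilde\tau_S-\tau_{0S})}{(a'\Sigma a)^{1/2}}\le x\right\}-\Phi(x)\right|.\tag{8}$$

**Theorem 2** (Rate in the oracle property) *There are constants $c,C,C_0>0$, depending only on $p,r,L,c_0$, such that the following holds for all $n$, all $\lambda\in(0,1]$ and all $P\in\mathcal P$ with $\min_{j\in S}|\tau_{0j}|\ge C_0\lambda$.*

*(i) (Sparsity)* $\;P(\hat S\ne S)\le C(n^{-1}+e^{-cn\lambda^2})$.

*(ii) (Normal approximation)* $\;\Delta_n(\hat\tau,P)\le C(\rho_n+e^{-cn\lambda^2})$ *if $S\ne\emptyset$.*

For $1\le s\le p-1$, let $\mathcal P_s$ consist of the laws in $\mathcal P$ for which $S=\{1,\dots,s\}$, $\min_{j\in S}|\tau_{0j}|\ge1/L$, $X\sim\nu$, and $Y-m(X)$ is standard normal and independent of $X$.

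**Theorem 3** (Optimality) *Let $r>2$, and let $L$ be sufficiently large, depending on $p,r,c_0$. There is $c>0$ such that, for all large $n$,*

$$\inf_{\tilde\tau}\sup_{P\in\mathcal P_s}\Delta_n(\tilde\tau,P)\ge c\rho_n,$$

*where the infimum is over all estimators.*

*Remark 1* Take $\lambda\to0$ with $n\lambda^2/\log n\to\infty$. Then Theorems 2 and 3 match. Knowing the support, the design law and the error law does not improve the rate. The optimal error has order $n^{-5/14}$ for $r=5/2$, order $n^{-7/16}$ for $r=3$, and order $n^{-1/2}$ for all $r\ge7/2$.

*Remark 2* The upper bound balances a bias $\sqrt n\,h^{2\bar r-1}$ against the variance $1/(nh^3)$ of a quadratic term. That term has standard deviation of order up to $\rho_n^{1/2}$. It must therefore be kept in the distributional analysis, rather than bounded as a remainder.

### 2.2 Implementation

The procedure has three steps.

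- *Step 1* Form the knots (4). The choice $\bar r=7/2$, for which $N=\lceil n^{1/6}\rceil$, serves all $r\ge7/2$.
- *Step 2* Evaluate (5). Each observation enters at most six local fits, and each fit requires the inverse of a $4\times4$ matrix.
- *Step 3* Minimize (6), for example with $\lambda=n^{-1/2}\log n$.

The criterion is not convex. The theorems concern its global minimizers, and make no claim about a particular search algorithm.

## 3 Application to many covariates

If few covariates are relevant and they are well separated from the rest, the rate does not depend on the number of irrelevant ones. Suppose that we observe independent copies of $(W,Y)$, where $W\in\mathbb R^d$ and $\log d\le n^b$ for a fixed $b<1$. For $I\subset\{1,\dots,d\}$ let

$$R_I=\inf_\alpha E[Y-E(Y|W_I'\alpha)]^2.$$

Let $\bar p$ be known and fixed. Assume that an unknown set $J$, with $2\le|J|\le\bar p$, has the following properties.

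- The law of $(W_J,Y)$ belongs to $\mathcal P$, and $R(\tau_0)=R_J$.
- $R_I\ge R_J$ whenever $|I|\le\bar p$.
- $R_I\ge R_J+1/L$ whenever $|I|\le|J|$ and $I\ne J$.

Put $M=\lceil\log n\rceil$. Let $\tilde R_I$ be the least mean squared residual over all $\alpha$ and all step functions of $W_I'\alpha$ with at most $M$ pieces and values in $\{j/M:j\in\mathbb Z,\ |j|\le M^2\}$. Let $\hat J$ minimize $\tilde R_I+|I|/\log n$ over $|I|\le\bar p$.

**Corollary 1** *Under these assumptions, apply the method of Sect. 2 to $(W_{\hat J},Y)$, with $\lambda$ as in Remark 1. Exactly the covariates in $J$ are selected with probability $1-O(n^{-1})$, and the distance (8) is $O(\rho_n)$.*

## 4 Conclusion

Under (C1)–(C3), the optimal rate in the oracle property for the best single index approximation is (3), and a corrected B spline criterion attains it. Our results do not cover dependent observations, smoothness $r\le2$, adaptation to an unknown $r<7/2$, or studentized statistics. Theorem 3 concerns the oracle law $N(0,\Sigma)$. It does not exclude better approximation by laws whose variance depends on $n$.

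## Appendix

We write $\lesssim$ and $\asymp$ for bounds up to constants depending only on $p,r,L,c_0$, and we take $n$ large. Until the proof of Theorem 3 we may assume $2<r\le7/2$. Put

$$\rho=\rho_n,\qquad\omega=\rho/\sqrt n,\qquad\Lambda=\sqrt n\rho,\qquad\Gamma=1+h^{r-3}.$$

Since $h^{4r+4}=n^{-3}$ and $r>2$,

$$\begin{gathered}\rho=\frac1{nh^3},\qquad\omega=h^{2r-1},\qquad\Lambda=h^{(2r-7)/3},\\ h^r\le n^{-1/2},\qquad h\ge n^{-1/4+c},\qquad\Gamma\lesssim\Lambda,\qquad\Gamma h\lesssim n^{-c}.\end{gathered}\tag{9}$$

We write $v=x'\beta(\tau)=\cos t$. The symbol $D$ denotes differentiation in $\tau$ with $x$ fixed. The symbol $\partial$ denotes differentiation in $\tau$ with $v$ fixed.

### A.1 Knots and population approximation

Choose rotations $O_\tau$, smooth in $\tau$, that send the last coordinate vector to $\beta(\tau)$. Under $\nu$, the law $\mu$ of $v$ does not depend on $\tau$, and $t$ has density proportional to $\sin^pt$. The conditional mean under $\nu$ of a function $\varphi$ given $v$ is

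$$\Pi_\tau\varphi(\cos t)=\int\varphi\big(O_\tau(z\sin t,\cos t)\big)\,dz,\tag{10}$$

where $dz$ is the uniform law on the unit ball of $\mathbb R^{p-1}$. Put $F_\tau=\Pi_\tau f\ge1/L$, so that $g_\tau=\Pi_\tau(mf)/F_\tau$. As functions of $(\tau,t)\in T\times\mathbb R$, both $F$ and $g$ are bounded in $C^r$ and are even about $t=0$ and $t=\pi$. Hence $R=EY^2-\int g^2F\,d\mu$ is bounded in $C^r$.

Let $I_k$ be the support of $B_k$, and let $h_k$ be its length in the variable $t$. Put

$$s_k=\max_{I_k}\sin t,\qquad\pi_k=\mu(I_k),\qquad\eta_k=(n\pi_k)^{-1/2}.$$

For the $j$th support from the nearer endpoint, (4) gives $s_k\asymp(j/N)^\gamma$ and $h_k\asymp N^{-1}(j/N)^{\gamma-1}$. Thus neighbouring supports have comparable sizes, and

$$\begin{gathered}|I_k|\asymp s_kh_k,\qquad h_k\lesssim s_k,\qquad h\lesssim h_k\lesssim h^\gamma,\qquad\sum_kh_k\lesssim1,\\ \pi_k\asymp s_k^ph_k\asymp\omega h_k^{2-2r},\qquad\eta_k\asymp\Lambda^{-1/2}h_k^{r-1}.\end{gathered}$$

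In particular $\max_k\eta_k/h_k\lesssim n^{-c}$. We also obtain

$$\sum_k\pi_kh_k^{2r-j}\lesssim h^{2r-j}\ \ (j=1,2),\qquad\sum_k\pi_kh_k^r\lesssim h^r,\qquad\sum_kh_k^{-j}\lesssim h^{-j-1}\ \ (j\ge0),\tag{11}$$

$$n^{-1}\sum_k\eta_k/h_k\lesssim\omega n^{-c},\qquad n^{-3/2}\sum_k\pi_k^{-1}h_k^{-3}\lesssim\rho n^{-c}.\tag{12}$$

The middle bound in (11) follows from the first by Hölder's inequality. For (12), use

$$\sum_kh_k^{r-2}\lesssim h^{r-7/2}h^{\gamma/2}=\Lambda^{3/2}h^{\gamma/2},\qquad\sum_kh_k^{2r-5}\lesssim\Lambda^2h^{\gamma(2r-4)/3}.$$

Let $q$ be $B_k$, or a polynomial of bounded degree with $\sup_{I_k}|q|\le1$. Markov's inequality gives $|q^{(j)}|\lesssim|I_k|^{-j}$ on $I_k$. Since $\beta'D\beta=0$, we have $\|Dv\|\lesssim\sin t$. Higher derivatives of $v$ are bounded, and $|I_k|\gtrsim h_k^2$. The chain rule therefore gives

$$|\partial_t^jq|+\|D^jq\|\lesssim h_k^{-j}\quad\text{on }I_k,\qquad j\le4.\tag{13}$$

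Let $u_k(v)$ be the vector of the powers $0,\dots,3$ of $(v-\min I_k)/|I_k|$. Define

$$G_k=\pi_k^{-1}E[B_ku_ku_k'],\qquad b_k=\pi_k^{-1}E[B_ku_kY],\qquad q_k=u_k'G_k^{-1}b_k,\qquad d_k=g-q_k.$$

All of these depend on $\tau$. The eigenvalues of $G_k$ lie between two positive constants. Indeed, $0\le B_k\le1$ and $\int B_k\,dv=|I_k|/6$. So $B_kF\,d\mu/dv\gtrsim\pi_k/|I_k|$ on a fixed proportion of $I_k$, and the mean square of a cubic on such a set controls its coefficients.

**Lemma 1** *Under (C1), the following bounds hold uniformly on $T$.*

*(a) For $j\le2$, all partial derivatives of order $j$ of $d_k$ in $(\tau,t)$ are $O(h_k^{r-j})$ on $I_k$. The same holds for $D^jd_k$, and $D^jg=O(1)$.*

*(b) For $j\le4$, $\|D^jG_k\|+\|D^jb_k\|\lesssim1+h_k^{r-j}$.*

*Proof* (a) Suppose that $\varphi(\cos t)$ is bounded in $C^b(\mathbb R)$, where $0<b\le4$. We first find a cubic $q$ in $v$ such that

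$$|\partial_t^j(\varphi-q)|\lesssim h_k^{b-j}\quad\text{on }I_k,\qquad0\le j<b.\tag{14}$$

By symmetry, assume $t\le3\pi/4$ on $I_k$. By evenness, subtracting a linear function of $v$ makes $\partial_t^j\varphi=O(t^{b-j})$ for $j<b$. If $1\in I_k$, this proves (14). Otherwise $t\asymp s_k$ on $I_k$. There $y=(1-v)/s_k^2$ and $t/s_k$ are smooth functions of each other with bounded derivatives, so $s_k^{-b}\varphi$ is bounded in $C^b$ as a function of $y$. The range of $y$ has length $O(h_k/s_k)$, and the Taylor polynomial in $y$ gives (14).

Let $\mathcal T$ be the projection onto cubics in $L^2(B_kF\,d\mu)$. It is bounded in the supremum norm on $I_k$, and $q_k=\mathcal Tg$. For $i+j\le2$, we have $(I-\mathcal T)\partial^id_k=(I-\mathcal T)\partial^ig$. By (13) and (14), its $j$th derivative in $t$ is $O(h_k^{r-i-j})$. Differentiating the normal equations

$$\int B_ku_kFd_k\,d\mu=0\tag{15}$$

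bounds the cubic $\mathcal T\partial^id_k$ by $C\sum_{l<i}\sup_{I_k}\|\partial^ld_k\|$. Induction on $i$ and (13) prove the first assertion.

Next, $Dt=O(1)$ and $D^2t=O(1/\sin t)$. Away from the endpoints, $\sin t\gtrsim h_k$. On a support containing an endpoint, evenness gives $|\partial_td_k|\lesssim\sin t\,\sup_{I_k}|\partial_t^2d_k|$. Likewise $|\partial_tg|\lesssim\sin t$ everywhere. The chain rule proves the rest of (a).

(b) Extend $f$ to $\mathbb R^p$ and convolve it at scale $h_k$ with a smooth kernel of order four. This gives $f=f_1+f_2$, where $\|f_2\|_\infty\lesssim h_k^r$ and the $j$th derivatives of $f_1$ are $O(1+h_k^{r-j})$. Differentiate the contribution of $f_1$ to $G_k$ using (10). Differentiate that of $f_2$ with $x$ fixed, using (13). The same argument with $mf$ treats $b_k$. □

Define

$$\ell_\tau(Z)=\sum_kB_k(Y-q_k)^2,\qquad R_n=E\ell_\tau,\qquad w_k(\tau;Z)=\pi_k^{-1}B_ku_k(Y-q_k),$$

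and $\psi_n=D\ell_{\tau_0}-DR_n(\tau_0)$. Note that $Ew_k=0$ for every $\tau$.

**Lemma 2** *Under (C1) and (C2), uniformly on $T$,*

$$\|D^j(R_n-R)\|\lesssim h^{2r-j}\ \ (j=1,2),\qquad\|D^3R_n\|\lesssim\Gamma,\qquad\|D^4R_n\|\lesssim h^{-2},\tag{16}$$

$$\|D\ell\|+\|D^2\ell\|+h^2\|D^3\ell\|+h^4\|D^4\ell\|\lesssim1+|Y|,\tag{17}$$

*and $E\|\psi_n-\psi\|^2\lesssim h^{2r-2}$. If (C3) also holds, then $c_k(\tau)=E[w_k(\tau;Z)\psi_n']$ and $\psi_n$ satisfy*

$$\|\mathrm{Cov}(\psi_n)-\mathrm{Cov}(\psi)\|\lesssim h^r,\qquad\|c_k(\tau_0)\|+\|Dc_k(\tau_0)\|\lesssim1.\tag{18}$$

*Proof* We have

$$R_n-R=\sum_k\int B_kFd_k^2\,d\mu,\qquad R_n=EY^2-\sum_k\pi_kb_k'G_k^{-1}b_k.$$

These identities, Lemma 1 and (11) give (16). In a derivative of order at most four of the second identity, at most one factor has order above two.

Put $e=Y-g$ and $\bar d=\sum_kB_kd_k$. Then $\ell=e^2+2e\bar d+\sum_kB_kd_k^2$, so Lemma 1(a) bounds $D\ell$ and $D^2\ell$. The identity $\ell=Y^2-2Y\sum_kB_kq_k+\sum_kB_kq_k^2$, with (13) and Lemma 1(b), bounds $D^4\ell$. The Landau interpolation inequality on $T$,

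$$\|D^3\ell\|_\infty\lesssim(\|D^2\ell\|_\infty\|D^4\ell\|_\infty)^{1/2}+\|D^2\ell\|_\infty,$$

completes (17). At $\tau_0$, for $v\in I_k$,

$$D\ell-\psi=2eD\bar d+O(h_k^r)=O\big((1+|Y|)h_k^{r-1}\big).\tag{19}$$

As $E\psi=0$, this and (11) give the mean square bound.

For (18), call a bounded function $\varphi$ *regular* if the integrand in (10) is Lipschitz in $\tau$ and, at $\tau=\tau_0$, is Lipschitz in $t$, with uniform constants. Lipschitz functions are regular, and so are sums and products of regular functions. Write $g_0=g_{\tau_0}$, $v=x'\beta_0$ and $\mathsf J=D\beta(\tau_0)$. Then $\psi=-2e\xi$, where

$$\xi(x)=\partial g(v)+g_0'(v)\mathsf J'x.$$

Both $g_0(x'\beta_0)$ and $\xi$ are regular. To see this, note that $g_0'=-\partial_tg/\sin t$ and $(1-v^2)g_0''=\partial_t^2g+vg_0'$ are bounded, and that $\|\mathsf J'x\|\lesssim\sin t$. When $x$ is rotated at bounded speed, $v$ moves at speed $O(\sin t)$. This gives the Lipschitz property in $\tau$. At $\tau_0$ the integrand for $\xi$ is $\partial g-(\partial_tg)\mathsf J'O_{\tau_0}(z,0)$, which is Lipschitz in $t$.

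By (19) and (11), the covariance bound reduces to showing $\int\varphi\,D\bar d\,d\nu=O(h^r)$. Here $\varphi$ is a component of the regular function $\{\sigma^2+(m-g_0)^2\}f\xi$. This integral is the derivative at $\tau_0$ of $\int(\Pi_\tau\varphi)\bar d\,d\mu$, so it equals

$$\sum_k\int B_k(\Pi_{\tau_0}\varphi)\,\partial d_k\,d\mu+O\Big(\sum_k\pi_kh_k^r\Big).$$

On $I_k$, the ratio $\Pi_{\tau_0}\varphi/F$ is a bounded constant plus $O(h_k)$. By (15), $\int B_kF\,\partial d_k\,d\mu=-\int B_kd_k\,\partial F\,d\mu$. Each summand is thus $O(\pi_kh_k^r)$, and (11) applies.

Finally, put $\varphi_1=\{\sigma^2+m(m-g_0)\}f\xi'$ and $\varphi_2=(m-g_0)f\xi'$. Then

$$E[w_k\psi']=-2\pi_k^{-1}\int B_ku_k(\Pi_\tau\varphi_1-q_k\Pi_\tau\varphi_2)\,d\mu.$$

This is bounded and Lipschitz in $\tau$, by regularity and Lemma 1(b). By (19) and $Ew_k=0$, replacing $\psi$ by $\psi_n$ changes its $j$th derivative at $\tau_0$ by $O(h_k^{r-1-j})$ for $j=0,1$. □

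### A.2 The empirical criterion

Write $\mathbb P_n$ for the sample average. We write $\xi\prec a$ if, for every $M$, there is a $C$ with $P(\|\xi\|>Ca\log^Cn)\le Cn^{-M}$, uniformly over $\mathcal P$ and all indices. We say that $\xi_k(\tau)$ has *size* $a_k$ if $\sup_T\|D^j\xi_k\|\prec a_kh_k^{-j}$ for $0\le j\le3$. Sizes multiply under products.

Let

$$\mathcal E=\mathbb P_n\ell-R_n,\qquad K_\tau(z,\tilde z)=\sum_k\pi_kw_k(z)'G_k^{-1}w_k(\tilde z),\qquad U=n^{-2}\sum_{i\ne j}K_\tau(Z_i,Z_j).$$

The kernel $K_\tau$ and its derivatives are degenerate, that is, they have mean zero in each argument.

**Lemma 3** *For $P\in\mathcal P$, we have $\hat R=R_n+\mathcal E-U+\mathcal W$, where, uniformly on $T$,*

$$\begin{gathered}D\mathcal E,\ D^2\mathcal E\prec n^{-1/2},\qquad D^3\mathcal E\prec n^{-1/2}h^{-2},\qquad D^jU\prec\rho h^{2-j}\quad(1\le j\le3),\\ D\mathcal W\prec\omega n^{-c},\qquad D^2\mathcal W\prec\rho.\end{gathered}$$

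*Moreover, $D^2U(\tau_0)\prec\rho h^{1/4}$.*

*Proof* Put $\bar w_k=\mathbb P_nw_k$ and $\hat G_k=\pi_k^{-1}\mathbb P_nB_ku_ku_k'$. For $j\le4$,

$$\|D^jw_k\|\lesssim\pi_k^{-1}h_k^{-j}(1+|Y|)1\{v\in I_k\}.\tag{20}$$

Apply Bernstein's inequality on a grid in $T$ of polynomially small mesh, and interpolate using one more derivative. This shows that $\bar w_k$ and $\hat G_k-G_k$ have size $\eta_k$. Hence $\hat G_k^{-1}$ exists with the required probability and has size one. The same argument with slightly enlarged intervals gives $\sup_T\#\{i:v_i\in I_k\}\prec n\pi_k$. With (17), it gives the bounds for $\mathcal E$.

Write $w_{ik}=w_k(Z_i)$ and

$$\hat w_{ik}=\pi_k^{-1}(B_ku_k)(v_i)e_{ik}=w_{ik}-\pi_k^{-1}(B_ku_ku_k')(v_i)\hat G_k^{-1}\bar w_k.$$

Since $H_{ik}=(n\pi_k)^{-1}(B_ku_k'\hat G_k^{-1}u_k)(v_i)$, least squares algebra gives

$$\hat R=\mathbb P_n\ell-\sum_k\pi_k\bar w_k'\hat G_k^{-1}\bar w_k+n^{-2}\sum_k\pi_k\sum_i\hat w_{ik}'\hat G_k^{-1}\hat w_{ik}.\tag{21}$$

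Replacing $\hat G_k$ by $G_k$ and $\hat w_{ik}$ by $w_{ik}$ turns the last two terms into $-U$. The $k$th summand of $U$ has size $\pi_k\eta_k^2=1/n$. The replacement error in the $k$th summand has size $\pi_k\eta_k^3=\eta_k/n$. For the last sum in (21), this uses the bound on the counts. Now (11) and (12) give the uniform bounds for $U$ and $\mathcal W$.

At $\tau_0$ we have $D^2U=\sum_jM_j$, with martingale differences $M_j=2n^{-2}\sum_{i<j}D^2K(Z_i,Z_j)$. Bernstein's inequality for the partial sums of $D^lw_k(Z_i)$, $l\le2$, gives

$$M_j\prec n^{-1}\sum_k\eta_kh_k^{-2}1\{v_j\in I_k\}.$$

The supports have bounded overlap, so $\sum_j\|M_j\|^2\prec n^{-2}\sum_kh_k^{-4}\lesssim\rho^2h$. Every fixed moment of this sum is at most polynomial in $n$. Burkholder's inequality therefore gives $\|D^2U\|_{L^q}\le C_q\rho h^{1/2}\log^{C_q}n$ for every fixed $q\ge2$. Markov's inequality with large $q$ proves the last claim. □

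**Lemma 4** *Assume (C1), (C2) and $\lambda\le1$. There are constants $c_1,C_0>0$ with the following property. Suppose that $\hat R$ is twice continuously differentiable and*

$$\sup_T\|D^2(\hat R-R)\|\le1/L,\qquad\|D\hat R(\tau_0)\|\le c_1\lambda,\qquad\min_{j\in S}|\tau_{0j}|\ge C_0\lambda.$$

*Then every global minimizer of $Q$ satisfies $\hat S=S$, $D_S\hat R(\hat\tau)=0$ and $\|\hat\tau-\tau_0\|\le2L\|D\hat R(\tau_0)\|$.*

*Proof* Put $\delta=\hat\tau-\tau_0$ and $a=\|D\hat R(\tau_0)\|$. By (C2) and Taylor's formula,

$$\hat R(\hat\tau)-\hat R(\tau_0)\ge\|\delta\|^2/(2L)-a\|\delta\|.$$

The penalty at $\tau_0$ is at most $pL\lambda^2$, so $\|\delta\|\le C_1\lambda$ whenever $c_1\le1$. Take $C_0=C_1+L+1$. The active coordinates of $\tau_0$ and $\hat\tau$ then lie inside the region where the penalty is constant. Thus $\hat R(\hat\tau)\le\hat R(\tau_0)$, which gives $\|\delta\|\le2La$.

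On the ball of radius $2La$ about $\tau_0$ we have $\|D\hat R\|\le Cc_1\lambda$. For small $c_1$, this ball is interior to $T$ and has radius at most $\lambda$. Setting $\hat\tau_{S^c}$ to zero raises $\hat R$ by at most $Cc_1\lambda\|\hat\tau_{S^c}\|_1$, and lowers the penalty by at least $\lambda\|\hat\tau_{S^c}\|_1/L$. For small $c_1$ this forces $\hat\tau_{S^c}=0$. The active coordinates satisfy the unpenalized first-order condition. □

### A.3 A Berry–Esseen inequality

The next proof uses the classical device of separating a block of observations; see Callaert and Janssen (1978) and Bickel et al. (1986). Cattaneo et al. (2024) give related expansions for kernels depending on $n$.

**Lemma 5** *Let $E\phi=0$, $E\phi^2=1$ and $E|\phi|^3\le M$, and let $K$ be symmetric and degenerate. Write $\phi_i=\phi(Z_i)$, $K_{ij}=K(Z_i,Z_j)$ and $T_n=n^{-1/2}\sum_i\phi_i+n^{-3/2}\sum_{i<j}K_{ij}$. Then*

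$$\sup_x|P(T_n\le x)-\Phi(x)|\le C_M\left\{\frac{1+|EK_{12}\phi_1\phi_2|}{\sqrt n}+\frac{EK_{12}^2}n+\frac{E|K_{12}|^3\log^3n}{n^{3/2}}\right\}.$$

*Proof* By Esseen's smoothing inequality, it suffices to integrate $|Ee^{\mathrm itT_n}-e^{-t^2/2}|/|t|$ over $|t|\le c_M\sqrt n$. Put $z_j=e^{\mathrm it\phi_j/\sqrt n}$ and $\chi=Ez_1$. On this range,

$$|\chi|\le e^{-t^2/(3n)},\qquad|\chi^n-e^{-t^2/2}|\le C_Mn^{-1/2}|t|^3e^{-t^2/4}.$$

Let $b=\min\{n,\lceil12n\log n/t^2\rceil\}$, and let $J_b$ be the part of the double sum in $T_n$ with $i\le b$. Two applications of the Burkholder and Minkowski inequalities give $\|J_b\|_3\le C\sqrt{bn}\,n^{-3/2}\|K\|_3$. Expand $e^{\mathrm itJ_b}$ to second order in $Ee^{\mathrm it(T_n-J_b)}e^{\mathrm itJ_b}$. The remainder is at most

$$C\min(|t|^3,\log^{3/2}n)\,n^{-3/2}E|K|^3,$$

and its integral against $dt/|t|$ is within the stated bound.

Suppose first that $b<n$. The first $b$ observations enter $T_n-J_b$ only through its linear part. Each monomial in $1$, $J_b$ or $J_b^2$ involves at most four of them, so its expectation carries a factor $|\chi|^{b-4}\le Cn^{-4}$. The three expanded terms total at most $Cn^{-2}(1+EK^2)$. Also $e^{-t^2/2}\le n^{-6}$. These contributions are within the bound.

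Suppose now that $b=n$. The term of order zero is $\chi^n$. By degeneracy, the term of order one has modulus at most

$$C\sqrt n\,|t|e^{-t^2/4}\,|EK_{12}(z_1-1)(z_2-1)|.$$

Since $\|z_1-1-\mathrm it\phi_1/\sqrt n\|_2\le C_M(|t|/\sqrt n)^{3/2}$, the last expectation is at most

$$t^2n^{-1}|EK_{12}\phi_1\phi_2|+C_M\|K\|_2(|t|/\sqrt n)^{5/2}.$$

This is sufficient, because $n^{-3/4}\|K\|_2\le n^{-1/2}+EK^2/n$.

In the term of order two, a pair of index pairs shares two, one or no indices. There are $O(n^2)$, $O(n^3)$ and $O(n^4)$ such pairs, respectively. For each unshared index, degeneracy lets us replace $z_j$ by $z_j-1$, whose $L^2$ norm is at most $|t|/\sqrt n$. By the Cauchy–Schwarz inequality, the term is at most $Ct^2(1+t^4)e^{-t^2/4}EK^2/n$. Integration completes the proof. □

### A.4 Proofs of the main results

*Proof of Theorem 1* We verify the conditions of Lemma 4, using (21). With probability tending to one, $\max_i|Y_i|\le n^{1/3}$. Truncation at this level changes conditional means by $O(n^{-2/3})$. Repeat the grid argument of Lemma 3, now with probability tending to one. It gives $\sup_T\|D^2\mathcal E\|=o_P(1)$, and shows that $\bar w_k$ has size $\eta_k^*=\eta_k+n^{1/3}\eta_k^2$. The bounds for $\hat G_k$ and for the counts are unchanged.

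Up to logarithmic factors, the second derivatives of the last two terms of (21) are bounded respectively by

$$\sum_k\pi_k\eta_k^{*2}h_k^{-2}\lesssim\rho+n^{-1/3}N\qquad\text{and}\qquad\max_k\frac{\eta_k^2}{h_k^2}\Big\{\mathbb P_n(1+Y^2)+\sum_k\pi_k\eta_k^{*2}\Big\}.$$

Both are $O_P(n^{-c})$. With (16), this gives $\sup_T\|D^2(\hat R-R)\|=o_P(1)$.

At $\tau_0$, (20) gives $E(\|\bar w_k\|+h_k\|D\bar w_k\|)^2\lesssim\eta_k^2$. Also $E[(1+Y^2)1\{v\in I_k\}]\lesssim\pi_k$. Take expectations on the event where the bounds for $\hat G_k$ and the counts hold. The gradients of the same two terms are then $O_P(n^{-1}h^{-2}\log^Cn)=o_P(n^{-1/2})$. By Lemma 2,

$$D\hat R(\tau_0)=\mathbb P_n\psi+o_P(n^{-1/2}).$$

Lemma 4 now gives selection consistency and $\hat\tau-\tau_0=O_P(n^{-1/2})$. Expanding $D_S\hat R(\hat\tau)=0$ yields $\hat\tau_S-\tau_{0S}=-V^{-1}\mathbb P_n\psi_S+o_P(n^{-1/2})$, and the central limit theorem applies. □

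*Proof of Theorem 2* (i) By (9) and Lemmas 2 and 3, with probability $1-O(n^{-1})$,

$$\sup_T\|D^2(\hat R-R)\|\le1/L,\qquad\|D\hat R(\tau_0)-\mathbb P_n\psi_n\|\le n^{-1/2}.$$

We may assume $c_1\sqrt n\lambda\ge2$, since otherwise both claims hold with a large $C$. By (17) and Bernstein's inequality, $P(\|\mathbb P_n\psi_n\|>c_1\lambda/2)\le Ce^{-cn\lambda^2}$. Lemma 4 proves (i).

(ii) Work on the event where Lemma 4 applies. Restrict all vectors and derivatives to the coordinates in $S$, and evaluate derivatives at $\tau_0$. Then $\delta=\hat\tau_S-\tau_{0S}\prec n^{-1/2}$, and $V_n=D^2R_n=V+O(h^{2r-2})$. Expanding the first-order condition gives

$$0=DR_n+\mathbb P_n\psi_n-DU+V_n\delta+D^2\mathcal E\,\delta+\tfrac12D^3R_n[\delta,\delta]+\varrho,\qquad\varrho\prec\omega n^{-c}.\tag{22}$$

The remainder $\varrho$ has the following parts.

- The Taylor remainders from $R_n$ and $\mathcal E$ are $\prec n^{-3/2}h^{-2}=\omega h$.
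- The term $D^2U\,\delta$ is $\prec\omega h^{1/4}$.
- The Taylor remainder from $U$ is $\prec\rho/(nh)=\omega/(\sqrt nh)$.
- The term $D\mathcal W(\hat\tau)$ is $\prec\omega n^{-c}$.

Let $\delta_1=-V_n^{-1}\mathbb P_n\psi_n$. Since $DR_n=O(\omega)$ and $\Gamma/n\lesssim\omega\le\rho h$, equation (22) gives $\delta-\delta_1\prec\rho h$. Replacing $\delta$ by $\delta_1$ in the two second-order terms of (22) therefore costs $\prec\Gamma n^{-1/2}\rho h\lesssim\omega n^{-c}$. Outside a further event of probability $O(n^{-1})$,

$$\delta=\delta_1+V_n^{-1}\big\{DU-D^2\mathcal E\,\delta_1-\tfrac12D^3R_n[\delta_1,\delta_1]\big\}+O(\omega).\tag{23}$$

The last two terms in braces form a double average over all $i,j\le n$. Its kernel is degenerate and bounded by $C\Gamma(1+|Y_i|)(1+|Y_j|)$. By Chebyshev's inequality, its diagonal is $O(\Gamma/n)=O(\omega)$ with probability $1-O(n^{-1})$. So, for a unit vector $a$,

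$$\sqrt n\,a'\delta=n^{-1/2}\sum_i\phi(Z_i)+n^{-3/2}\sum_{i<j}K(Z_i,Z_j)+O(\rho).\tag{24}$$

Here $\phi=-a'V_n^{-1}\psi_n$ and $K=2a'V_n^{-1}DK_{\tau_0}+K^*$. The kernel $K^*$ is symmetric and degenerate, with $\|K^*\|_3\lesssim\Gamma$.

By (17) and (18), $E|\phi|^3\lesssim1$ and $E\phi^2=a'\Sigma a+O(n^{-1/2})$. Also $a'\Sigma a\asymp1$. By (20) and bounded overlap,

$$E\|DK_{\tau_0}\|^q\lesssim\sum_k\pi_k^{2-q}h_k^{-q},\qquad q=2,3.$$

With (9), (11) and (12), this gives

$$EK^2/n\lesssim\rho,\qquad n^{-3/2}E|K|^3\lesssim\rho n^{-c}.$$

Finally,

$$E[K_\tau(Z_1,Z_2)\phi_1\phi_2]=\sum_k\pi_kE[w_k\phi]'G_k^{-1}E[w_k\phi].$$

Its derivative at $\tau_0$ is bounded, by (18) and Lemma 1(b). Hence $|EK_{12}\phi_1\phi_2|\lesssim\Gamma\lesssim\sqrt n\rho$.

Apply Lemma 5 after dividing by $(E\phi^2)^{1/2}$. The two sums in (24) are together within Kolmogorov distance $O(\rho)$ of $N(0,E\phi^2)$. The remainder $O(\rho)$ and the change of variance to $a'\Sigma a$ each cost $O(\rho)$. Adding the exceptional probabilities proves (ii), uniformly in $a$. □

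*Proof of Theorem 3* We combine a mixture over random signs, as used for integral functionals by Birgé and Massart (1995), with the Neyman–Pearson argument for medians of Pfanzagl (1970). In this proof $r>2$ is arbitrary, and

$$h=n^{-3/(4r+4)},\qquad\rho^*=n^{-(4r-5)/(4r+4)}=\sqrt n\,h^{2r-1}=n^2h^{4r+1}.$$

All laws have $X\sim\nu$ and independent standard normal errors.

*The null law.* Let the first $s$ coordinates of $\tau_0$ equal $-b$, for a small fixed $b>0$, and let the others vanish. Choose a smooth $g$ that vanishes on $[-1/2,1/2]$ and satisfies $\int g'(x_1)^2x_2^2\,d\nu=1$. Let $P_0$ have regression function $m_0(x)=g(x'\beta_0)$.

Since $g$ is not constant, $m_0$ is not a function of $x'\beta(\tau)$ for any $\tau\ne\tau_0$. So $\tau_0$ is the unique minimizer. Formula (10) gives $\partial g_\tau=0$ at $\tau_0$, and thus $\xi=g'(v)\mathsf J'x$. Consequently

$$D^2R(\tau_0)=2\mathsf J'\mathsf J,\qquad\mathrm{Cov}(\psi)=4\mathsf J'\mathsf J,\qquad\Sigma=I-\tau_{0S}\tau_{0S}'.$$

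Hence $P_0\in\mathcal P_s$ for large $L$, and $\Sigma_{11}=1-b^2$.

*The alternatives.* Let $\mathbf e_1$ be the first coordinate vector, and put

$$\mathbf u=\frac{\mathbf e_1+b\beta_0}{\sqrt{1-b^2}},\qquad\beta_\theta=\beta_0\cos\theta+\mathbf u\sin\theta.$$

Set $\alpha=n^{-1/2}$, $v=x'\beta_\alpha$ and $z=x'(\mathbf u\cos\alpha-\beta_0\sin\alpha)$. Fix a smooth nonzero $\varphi$ with compact support in $(0,1)$. For a constant $\kappa\in(0,1]$ and signs $\zeta_k=\pm1$, $0\le k<\lfloor1/(4h)\rfloor$, let $P_\zeta$ have regression function

$$m_\zeta(x)=g(v)+\kappa h^r\sum_k\zeta_ka_k(x),\qquad a_k(x)=\varphi(v/h-k)+z\varphi'(v/h-k).$$

The constants below do not depend on $\kappa$ or $\zeta$.

The functions $m_\zeta$ are bounded in $C^r$ and converge to $m_0$ in $C^2$, uniformly in $\zeta$. By (10), their risks converge in $C^2(T)$ and their score covariances converge. So (C1)–(C3) hold with a fixed large $L$, and the unique minimizers $\tau_\zeta$ tend to $\tau_0$.

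The risk is invariant under the orthogonal map that fixes $\mathrm{span}(\beta_0,\mathbf u)$ and negates its orthogonal complement. By uniqueness, $\beta(\tau_\zeta)=\beta_{\theta_\zeta}$ for some $\theta_\zeta\to0$. In particular $P_\zeta\in\mathcal P_s$.

Since $E(z|v)=0$, the link at $\beta_\alpha$ is $g_\zeta(v)=g(v)+\kappa h^r\sum_k\zeta_k\varphi(v/h-k)$. The derivative of the risk in $\theta$ at $\alpha$ is therefore

$$-2E[\{m_\zeta-g_\zeta(v)\}g_\zeta'(v)z]=-2\kappa^2h^{2r-1}\sum_kE[z^2\varphi'(v/h-k)^2]\le-c\kappa^2h^{2r-1}.$$

Near zero, the second derivative lies between two positive constants. Hence $\theta_\zeta\ge\alpha+c\kappa^2h^{2r-1}$. The first coordinate of $\beta_\theta-\beta_0$ is $\sqrt{1-b^2}\sin\theta+b(1-\cos\theta)$. It follows that

$$\sqrt n(\tau_{\zeta1}-\tau_{01})\ge\sqrt{1-b^2}\,x_n,\qquad x_n=1+c(n^{-1/2}+\kappa^2\rho^*).\tag{25}$$

*The likelihood ratio.* Let $\bar P$ be the uniform mixture of the laws $P_\zeta^n$, and let $\mathcal L=d\bar P/dP_0^n$. The functions $g(v)-m_0$ and $a_k$ have pairwise disjoint supports. Given the design, $\mathcal L=\mathcal L_1\mathcal L_2$ is thus a product of independent factors with mean one under $P_0$. Here $\mathcal L_2$ comes from the signs, and

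$$\mathcal L_1=e^{\sqrt u\,\mathcal N-u/2},\qquad u=\sum_i\{g(X_i'\beta_\alpha)-g(X_i'\beta_0)\}^2,$$

with $\mathcal N$ standard normal. Minkowski's inequality and rotation invariance give $Eu\le n\alpha^2=1$. Also $Eu\to1$ and $\mathrm{Var}(u)\lesssim1/n$.

For the second factor,

$$E_0(\mathcal L_2^2|X_1,\dots,X_n)=\prod_k\cosh\Big(\kappa^2h^{2r}\sum_ia_k(X_i)^2\Big).$$

With probability at least $1-Ch^{-1}e^{-cnh}$, the support of each $a_k$ contains at most $Cnh$ observations. The product is then at most $\exp(C\kappa^4\rho^*)$. It is always at most $\exp(Cnh^{2r})$, and $nh^{2r}=o(nh)$. Hence

$$E_0(\mathcal L_2-1)^2\lesssim\kappa^4\rho^*+n^{-1}.$$

Put $k_0=e^{1/2}$ and $\Psi(u,y)=E(ye^{\sqrt u\mathcal N-u/2}-k_0)_+$ for $u,y\ge0$. This function is nondecreasing in $u$ by Jensen's inequality. It is smooth near $(1,1)$ and satisfies $0\le\Psi\le y$. It is therefore bounded everywhere by its tangent plane at $(Eu,1)$ plus $C\{(u-Eu)^2+(y-1)^2\}$. The linear terms have mean zero, and $\Psi(Eu,1)\le\Psi(1,1)=\frac12-k_0\{1-\Phi(1)\}$. Thus

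$$E_0(\mathcal L-k_0)_+\le\tfrac12-k_0\{1-\Phi(1)\}+C(\kappa^4\rho^*+n^{-1}).\tag{26}$$

*The test.* Take any estimator $\tilde\tau$, and let $\Delta=\sup_{\mathcal P_s}\Delta_n(\tilde\tau,P)$. Let $\mathcal B$ be the event $\sqrt n(\tilde\tau_1-\tau_{01})>\sqrt{1-b^2}\,x_n$. Then $P_0(\mathcal B)\le1-\Phi(x_n)+\Delta$. By (25),

$$P_\zeta(\mathcal B)\ge P_\zeta(\tilde\tau_1>\tau_{\zeta1})\ge\tfrac12-\Delta\qquad\text{for every }\zeta.$$

On the other hand, $\bar P(\mathcal B)-k_0P_0(\mathcal B)\le E_0(\mathcal L-k_0)_+$. With (26), this yields

$$(1+k_0)\Delta\ge k_0\{\Phi(x_n)-\Phi(1)\}-C(\kappa^4\rho^*+n^{-1})\ge c(n^{-1/2}+\kappa^2\rho^*)-C(\kappa^4\rho^*+n^{-1}).$$

Choose $\kappa$ small and then $n$ large. □

*Proof of Corollary 1* Constants may now depend on $\bar p$ and $b$. Truncate $Y$ at $\pm\log^2n$. With probability $1-O(n^{-1})$ no observation changes, and the risk of each candidate step function changes by $O(n^{-1})$. The truncated losses are $O(\log^4n)$.

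Half-spaces in $\mathbb R^I$ cut at most $(Cn)^{\bar p+1}$ subsets from $2n$ points. So the candidates, over all $I$, take at most $\exp\{C(\log d+\log^2n)\}$ different vectors of values on $2n$ points. By symmetrization and Hoeffding's inequality, all their empirical risks are within $n^{-c}$ of their population risks, with probability $1-O(n^{-1})$.

On this event $\tilde R_I\ge R_I-n^{-c}$ for all $I$. Since $g_{\tau_0}$ is bounded and Lipschitz, also $\tilde R_J\le R_J+CM^{-2}+n^{-c}$. The gap $1/L$ excludes every $I\ne J$ with $|I|\le|J|$. The term $|I|/\log n$ excludes every larger set. So $\hat J=J$.

The gap and the Lipschitz continuity of $R$ also keep every coordinate of $\tau_0$ away from zero. Theorem 2 thus applies to the estimator computed from $(W_J,Y)$, which agrees with ours on the event $\hat J=J$. □
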